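# Graph Edit Distance Formulations Revisited: Short Proofs of Correctness and of a Corrected LP Hierarchy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

D'Ascenzo, Meffert, Mutzel and Rossi introduced the integer linear program (FORI) for the graph edit distance (GED). They proved it correct and placed it at the top of a hierarchy of formulations, ordered by the strength of their LP relaxations.

We give shorter, self-contained proofs. Correctness follows from a single product inequality, with no reduction to another formulation. Of the usual metric assumption on the costs, we need only that substituting an edge costs at most a deletion plus an insertion. All separations in the hierarchy follow by hand from one pair of graphs, with six nodes and four edges in total, under unit costs.

The same pair shows that one link of the published hierarchy is false: the relaxations of (F2) and (F1) are incomparable. We prove all the other links, and show that this one holds if (F2) keeps its edge assignment constraints.

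## 1 INTRODUCTION

The graph edit distance measures the dissimilarity of two labeled graphs by the cheapest way to edit one into the other. Integer linear programs (ILPs) are among the most effective tools for computing it exactly. Lerouge et al. [6] proposed the formulations (F1) and (F2). D'Ascenzo et al. [3] strengthened them to (F1+) and (F2+), and introduced the orientation-based model (FORI). Their theorem [3, Theorem 5.2] states that (FORI) correctly models the GED problem. In [3, Section 6] they also state the hierarchy

$$\text{(FORI)}\succ\text{(F1+)}\equiv\text{(F2+)}\succ\text{(F2)}\succ\text{(F2-)}\equiv\text{(F1)}, \tag{1}$$

where (F2-) is (F1) without its deletion and insertion variables.

The correctness proof in [3] translates solutions between (FORI) and (F2), using an auxiliary lemma and a case distinction. It then relies on the correctness of (F2), which [6] derives from that of (F1). The separations use two different constructions, and two of the required LP optima are reported without a certificate. A follow-up paper [4] uses the dominance of (FORI) over (F1) by citation. We know of no other proof of these results.

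Several of our ingredients are known. Multiplying assignment constraints by a variable is the linearization of Adams and Johnson [1]. El-Kebir et al. [5] applied it to network alignment, and in the notation of Section 4 the constraints of (FORI) are theirs, restricted to pairs of edges. Our correctness proof is an application of that idea. To our recollection, oriented edge variables for the GED also occur in Darwiche et al. [2]. The elimination of slack variables and the summation argument for the edge assignment constraints follow [6], and the projection in Lemma 5.2 is that of [3]. Every step that we use is proved below.

**Our contribution:**

- We prove the correctness of (FORI) directly, in a few lines (Theorem 4.1). The correctness of the other models becomes a corollary instead of a prerequisite.
- We obtain all separations from a single edge compared with a triangle and an isolated node. Each LP then reduces to a problem in two variables (Lemma 5.4).
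- We show that the link (F2) ≻ (F2-) of (1), equivalently [3, Lemma 6.2], is false as stated. We prove the rest of (1) and repair this link (Theorem 5.1). In particular, (FORI) remains strictly stronger than all the other models considered.

## 2 PRELIMINARIES

Let $G$ and $H$ be simple, undirected, labeled graphs. The letters $i,j$ denote nodes of $G$, the letters $k,l$ denote nodes of $H$, and $\delta(u)$ is the set of neighbors of $u$.

For a node or edge $u$ of $G$ and an object $v$ of the same kind in $H$, let $c_{u,v}$, $c_{u,\varepsilon}$ and $c_{\varepsilon,v}$ be the costs of substitution, deletion and insertion. Put $\bar c_{u,v}=c_{u,v}-c_{u,\varepsilon}-c_{\varepsilon,v}$, and let $K$ be the cost of deleting all of $G$ and inserting all of $H$. Under *unit costs*, substitutions between equal labels are free and every other operation costs 1.

A *node map* is a partial injection $\pi$ from $V_G$ to $V_H$. It aligns the edge pairs

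$$A_\pi=\{(ij,kl)\in E_G\times E_H:\ \pi \text{ maps } \{i,j\} \text{ onto } \{k,l\}\}.$$

An *edit mapping* is a pair $(\pi,A)$ with $A\subseteq A_\pi$. It substitutes the node pairs of $\pi$ and the edge pairs of $A$, deletes the rest of $G$, and inserts the rest of $H$. No node or edge lies in two of these pairs, so its cost is

$$c(\pi,A)=K+\sum_{\pi(i)=k}\bar c_{i,k}+\sum_{(ij,kl)\in A}\bar c_{ij,kl}. \tag{2}$$

As in [3], the GED is defined through node maps: $GED(G,H)=\min_\pi c(\pi,A_\pi)$. The metric costs assumed there satisfy

$$c_{ij,kl}\le c_{ij,\varepsilon}+c_{\varepsilon,kl}\qquad\text{for all } ij\in E_G,\ kl\in E_H. \tag{3}$$

Under (3), enlarging $A$ never increases (2), so the GED is the minimum cost of an edit mapping. This is our only use of (3). Without it, the models below may undercut $c(\pi,A_\pi)$ by deleting and reinserting an aligned edge.

### 2.1 Exactness and strength of formulations

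We call a formulation *exact* if, for arbitrary costs, reading off the variables of value 1 gives a cost-preserving bijection from its integer solutions to the edit mappings. Under (3), an exact formulation has optimal value $GED(G,H)$, and every optimal solution gives an optimal node and edge mapping.

The LP relaxation of a formulation $M$ lets its binary variables range over $[0,1]$, and $\mathcal P_M$ is the resulting polytope. We write $M\succeq M'$ if the LP value of $M$ is at least that of $M'$ on every instance. We write $M\succ M'$ if, in addition, it is larger on some instance, and $M\equiv M'$ if the values always agree.

## 3 ILP FORMULATIONS WITH UNDIRECTED EDGE VARIABLES

These models have a binary variable $x_{i,k}$ for each node pair and $y_{ij,kl}$ for each pair of undirected edges. They minimize

$$K+\sum_{i\in V_G}\sum_{k\in V_H}\bar c_{i,k}\,x_{i,k}+\sum_{ij\in E_G}\sum_{kl\in E_H}\bar c_{ij,kl}\,y_{ij,kl} \tag{4}$$

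subject to some of the following five families of constraints:

$$\sum_{k}x_{i,k}\le1\quad\forall\, i,\qquad\quad \sum_{i}x_{i,k}\le1\quad\forall\, k, \tag{N}$$

$$\sum_{kl\in E_H}y_{ij,kl}\le1\quad\forall\, ij\in E_G,\qquad\quad \sum_{ij\in E_G}y_{ij,kl}\le1\quad\forall\, kl\in E_H, \tag{E}$$

$$y_{ij,kl}\le x_{i,k}+x_{j,k}\qquad\forall\, ij\in E_G,\ k\in V_H,\ l\in\delta(k), \tag{T}$$

$$\sum_{l\in\delta(k)}y_{ij,kl}\le x_{i,k}+x_{j,k}\qquad\forall\, ij\in E_G,\ k\in V_H, \tag{SH}$$

$$\sum_{j\in\delta(i)}y_{ij,kl}\le x_{i,k}+x_{i,l}\qquad\forall\, i\in V_G,\ kl\in E_H. \tag{SG}$$

| Model | Constraints | Numbering in [3] |
|---|---|---|
| (F1), (F2-) | (N), (E), (T) | (2a)–(2f) |
| (F2) | (N), (SH) | (3a)–(3c) |
| (F1') | (N), (E), (SH) | (2a)–(2d), (3c) |
| (F2+) | (N), (SH), (SG) | (3a)–(3c), (4) |
| (F1+) | (N), (E), (SH), (SG) | (2a)–(2d), (3c), (4) |

In [3], the models (F1), (F1') and (F1+) write (N) and (E) as equations, with the deletion and insertion variables as slacks, and charge the original costs $c$. Each slack is determined by $(x,y)$, lies in $[0,1]$, and is integral when $(x,y)$ is. Substituting for the slacks turns the objective into (4). We may therefore omit them, as the table does. In particular, (F1) ≡ (F2-).

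## 4 CORRECTNESS OF THE ORIENTATION-BASED FORMULATION

The model (FORI) replaces $y_{ij,kl}$, where $i<j$, by two binary variables $z_{ij,kl}$ and $z_{ij,lk}$, one for each orientation of the edge $kl$. The variable $z_{ij,kl}$ stands for sending $i$ to $k$ and $j$ to $l$, so we give it the second name

$$z_{ji,lk}:=z_{ij,kl}.$$

With this convention, (FORI) consists of (N) and

$$\sum_{l\in\delta(k)}z_{ij,kl}\le x_{i,k}\qquad\forall\, i\in V_G,\ k\in V_H,\ j\in\delta(i), \tag{OH}$$

$$\sum_{j\in\delta(i)}z_{ij,kl}\le x_{i,k}\qquad\forall\, i\in V_G,\ k\in V_H,\ l\in\delta(k). \tag{OG}$$

In the numbering of [3], (OH) is (5c) for $i<j$ and (5d) for $i>j$, and (OG) is (5e). The objective is (4), evaluated at

$$y_{ij,kl}=z_{ij,kl}+z_{ij,lk}=z_{ij,kl}+z_{ji,kl}. \tag{5}$$

**Theorem 4.1.** *The formulation (FORI) is exact. Hence, for costs satisfying (3), and in particular for metric costs, it yields the GED together with an optimal node and edge mapping.*

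*Proof.* The binary solutions $x$ of (N) are the incidence matrices of the node maps $\pi$. Fix one. We claim that a binary $z$ satisfies (OH) and (OG) if and only if, for all indices,

$$z_{ij,kl}\le x_{i,k}\,x_{j,l}. \tag{6}$$

Indeed, (OH) gives $z_{ij,kl}\le x_{i,k}$ and $z_{ij,kl}=z_{ji,lk}\le x_{j,l}$, and hence (6). Conversely, summing (6) over $l$ or over $j$ and applying (N) gives (OH) or (OG), respectively.

Now (6) leaves exactly one variable free for each pair in $A_\pi$, namely $z_{ij,\pi(i)\pi(j)}$, and sets all others to 0. The feasible $z$ thus correspond to the subsets $A\subseteq A_\pi$, and the objective value is (2). □

## 5 THEORETICAL COMPARISON OF THE MODELS

**Theorem 5.1.** *The LP relaxations satisfy*

$$\text{(FORI)}\succ\text{(F1+)}\equiv\text{(F2+)}\succ\text{(F1')}\succ\text{(F2-)}\equiv\text{(F1)}\qquad\text{and}\qquad\text{(F1')}\succ\text{(F2)}.$$

*Neither (F2) ⪰ (F1) nor (F1) ⪰ (F2) holds. All separations occur on labeled graphs with unit costs.*

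This contains every link of (1), including (F2+) ≻ (F2), except the one it refutes. Moreover, (F1') is just (F2) with the constraints (E) kept, so the whole of (1) holds for that version of (F2). We first establish the inclusions and then the separations.

**Lemma 5.2.** *The objective-preserving map $\varphi:(x,z)\mapsto(x,y)$ given by (5) satisfies*

$$\varphi(\mathcal P_{\rm FORI})\subseteq\mathcal P_{\rm F2+}=\mathcal P_{\rm F1+}\subseteq\mathcal P_{\rm F1'}=\mathcal P_{\rm F1}\cap\mathcal P_{\rm F2}.$$

*Proof.* Adding (OH) for the two orientations of $ij$ gives (SH). Adding (OG) for the two orientations of $kl$ gives (SG). The bounds $y\le1$ follow from (SH) and (N). This proves the first inclusion.

Summing (SH) over $k$ and using (N) gives $2\sum_{kl}y_{ij,kl}\le2$. Likewise, summing (SG) over $i$ gives $2\sum_{ij}y_{ij,kl}\le2$. Thus (F2+) implies (E), which proves the first equality. The remaining relations follow from the table in Section 3, since (SH) implies (T). □

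**Corollary 5.3.** *All formulations of Section 3 are exact.*

*Proof.* By Theorem 4.1 and Lemma 5.2, the incidence vector of any edit mapping is feasible for all of them, with objective value (2). Conversely, each model implies (N) and (T). So a binary solution defines a node map $\pi$, and $y_{ij,kl}=1$ forces both $k$ and $l$ to be images of nodes in $\{i,j\}$. This means that $(ij,kl)\in A_\pi$. □

For the separations we use unit costs and the following two graphs.

- $Q$ is a single edge $ab$, where $a$ is white and $b$ is black.
- $R$ is a triangle on white nodes $1,2,3$, together with an isolated black node $4$. The labels of its edges differ from that of $ab$.

**Lemma 5.4.** *On the instances $(G,H)=(Q,R)$ and $(G,H)=(R,Q)$, the LP values are those in the last column of the following table.*

| $(G,H)$ | Model | Valid inequalities | Maximum of $Y-B$ | Attained at $(B,Y)$ | LP value |
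|---|---|---|---|---|---|
| $(Q,R)$ | (F1) | $Y\le1$ | $1$ | $(0,1)$ | $5$ |
| $(Q,R)$ | (F2), (F1') | $2Y\le1+B$ | $1/2$ | $(0,1/2)$ | $11/2$ |
| $(Q,R)$ | (F2+) | $2Y\le1+B,\ \ Y\le2B$ | $1/3$ | $(1/3,2/3)$ | $17/3$ |
| $(Q,R)$ | (FORI) | $Y\le B$ | $0$ | $(0,0)$ | $6$ |
| $(R,Q)$ | (F2) | $B\le1,\ \ Y\le2B$ | $1$ | $(1,2)$ | $5$ |
| $(R,Q)$ | (F1), (F1') | $Y\le1,\ \ Y\le2B$ | $1/2$ | $(1/2,1)$ | $11/2$ |

*Here $B$ is the total $x$-weight between $b$ and the triangle, and $Y$ is the sum of the three $y$-variables, given by (5) in the case of (FORI).*

*Proof.* We have $K=10$. Also, $\bar c=-2$ for node pairs of equal color, and $\bar c=-1$ for all other node and edge pairs. By (N), we have $0\le B\le1$, the node pairs at $a$ contribute at least $-2$ to (4), and those at $b$ contribute at least $-B-2(1-B)$. Hence

$$\text{objective}\ \ge\ 6-(Y-B). \tag{7}$$

Equality holds at the following symmetric point $p(B,Y)$, which satisfies (N). Node $a$ has weight $1/3$ on each triangle node and $0$ on node 4. Node $b$ has weight $B/3$ on each triangle node and $1-B$ on node 4. Each $y$-variable equals $Y/3$. It remains to maximize $Y-B$.

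*Upper bounds.* On both instances, (E) gives $Y\le1$. The other inequalities involving $Y$ are sums of three constraints, taken over the nodes or the edges of the triangle:

- On $(Q,R)$, (SH) gives $2Y\le\sum_{k\le3}x_{a,k}+B\le1+B$.
- On $(Q,R)$, (SG) with $i=b$ gives $Y\le2B$.
- On $(Q,R)$, (OH) with $i=b$ gives $Y\le B$.
- On $(R,Q)$, the families (T) and (SH) coincide, and with $k=b$ they give $Y\le2B$.

In each row, adding the listed inequalities and using $B\ge0$ bounds $Y-B$ as stated.

*Attainment.* At the point $p(B,Y)$ on $(Q,R)$, the families (E), (T), (SH) and (SG) reduce to

$$Y\le1,\qquad Y\le1+B,\qquad 2Y\le1+B,\qquad Y\le2B,$$

respectively. On $(R,Q)$, (E) reduces to $Y\le1$, and both (T) and (SH) reduce to $Y\le2B$. Each listed pair $(B,Y)$ satisfies the conditions of its models. For (FORI), take the $x$ of $p(0,0)$ and $z=0$. □

*Proof of Theorem 5.1.* Section 3 and Lemma 5.2 give both equivalences, and each claimed relation ≻ in its weak form ⪰. The instance $(Q,R)$ makes the first chain strict and refutes (F1) ⪰ (F2). The instance $(R,Q)$ gives (F1') ≻ (F2) and refutes (F2) ⪰ (F1). □

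The point $p(1,2)$ on $(R,Q)$ shows where the proof of [3, Lemma 6.2] fails. That proof extends a fractional solution of (F2) to one of (F1) by adding deletion and insertion variables. Here each of the three triangle edges is assigned to $ab$ with weight $2/3$, so the insertion variable of $ab$ would have to be $-1$. The second half of (E) holds at all integer solutions of (F2), but not throughout its relaxation.

## 6 CONCLUSION

The exactness of (FORI) reduces to the product inequality (6). The inclusions between the relaxations are sums of constraints, and one pair of small graphs provides all separations. The corrected hierarchy also shows a second benefit of the inequalities (SG) of [3]: they restore the edge assignment constraints that the relaxation of (F2) loses. How much of the observed advantage of (F2+) over (F2) is due to this effect is a question for future experiments.
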